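\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qedb}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}
\title{Existence of Local Contraction Metrics for Distributed Primal-Dual Gradient Optimization Under Laplacian Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how local a contraction metric can be for the primal-dual gradient dynamics used in distributed model predictive control with globally coupled constraints. The $l$ agents communicate over a connected undirected graph, use common step-sizes and store their multipliers at the nodes. The local dual functions range over all strongly convex functions with Lipschitz gradients and condition number at most $\kappa>1$. A metric has range $r$ if it couples only agents at most $r$ hops apart. For any fixed $\kappa$ and any family of graphs with bounded weighted degrees and edge weights at least one, metrics of bounded range exist for suitable step-sizes if and only if the graphs are expanders. The necessity covers metrics that depend on the dual functions and, continuously, on the whole state. On a ring the least range grows linearly in $l$. If the multiplier dimension is at least twice the largest Laplacian eigenvalue multiplicity, the least range is determined exactly for every distance-regular graph. Under the same condition, a vertex-transitive graph with Laplacian condition number $\chi$ admits a block-diagonal metric if and only if $(\sqrt\kappa-1)(\sqrt\chi-1)<2$. In dimension at least $3l$, sums or maxima of non-quadratic local terms do not reduce the range. The thresholds are illustrated on rings.
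\end{abstract}

\section{Introduction}

Distributed model predictive control (DMPC) with globally coupled constraints requires a network of subsystems to agree on a Lagrangian multiplier at every sampling instant. A common approach gives each subsystem a copy of the multiplier and runs a consensus-based method on the dual problem \cite{wang2017,wang2018}. Since the iteration is stopped early, constraint tightening is combined with a certificate of its progress \cite{kohler2019}.

Contraction theory \cite{lohmiller1998} provides such certificates. Metrics and quadratic Lyapunov functions for the primal-dual gradient dynamics (PDGD) were constructed in \cite{nguyen2018,qu2019}, and consensus constraints were treated in \cite{cisneros2020,gokhale2023}. In \cite{su2019}, Su, Shi and Sun proposed a discrete-time PDGD for DMPC together with an attractive certificate: every agent has its own metric, built from its degree and step-sizes. A metric of this kind could be evaluated without communication. However, the differential dynamics in \cite[Eq.~(35)]{su2019} omit the variations of the neighbors' multipliers. When they are retained, the metric of \cite{gokhale2023}, written in the variables of \cite{su2019}, contains the pseudoinverse of the Laplacian and in general couples all agents. It is therefore natural to ask whether this coupling can be avoided, and if not, how many hops it must span.

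Structured certificates have mostly been studied through sufficient conditions. Separable contraction metrics were obtained for classes of monotone systems in \cite{manchester2017}, block-diagonal Lyapunov functions were obtained from comparison systems in \cite{sootla2019}, and banded approximate solutions of well-conditioned Lyapunov equations were computed in \cite{haber2014}. The recent work \cite{peng2026} bounds what a certificate can achieve when stable and unstable networks report the same information. In the present problem the dynamics are contracting and completely known, and only the range of the metric is restricted. To our knowledge, the least possible range has not been studied for the PDGD.

We consider connected undirected graphs with $l$ agents, common step-sizes, and smooth strongly convex local dual functions with condition number at most $\kappa>1$. The contributions are as follows.

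\begin{enumerate}[(1)]
\item For graphs of bounded weighted degree and edge weights at least one, metrics of bounded range exist if and only if the graphs are expanders. For fixed $\kappa$ and degree bound, the least range is $O(\nu_2^{-1/2})$ and $\Omega(\log(1/\nu_2))$ as the spectral gap $\nu_2$ tends to zero, and both orders are attained. The lower bound holds for all step-sizes and continuous state-dependent metrics, and also under a bounded augmentation gain.

\item For distance-regular graphs, the least range is the least degree of a polynomial preconditioner of the Laplacian with residual below $2\sqrt\kappa/(\kappa+1)$. For vertex-transitive graphs, a block-diagonal metric exists exactly when $(\sqrt\kappa-1)(\sqrt\chi-1)<2$, where $\chi$ is the Laplacian condition number. Both statements assume a multiplier dimension of at least twice the largest eigenvalue multiplicity. In every dimension, the least range on a ring grows linearly in $l$.

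\item In dimension at least $3l$, differential Lyapunov functions that are sums or maxima of local terms need the same range as quadratic metrics. In contrast, convergence to the optimum has an agent-wise Lyapunov function on every graph, for suitable step-sizes.
\end{enumerate}

Section II collects the preliminaries and Section III states the problem. Section IV contains the main results. Section V treats non-quadratic certificates, Section VI gives an example, and Section VII concludes the paper.

Throughout, $e_j$ is the $j$th coordinate vector and $\one$ is the vector of ones. Local variables $x_i\in\mathbb R^n$ are stacked as the rows of $x\in\mathbb R^{l\times n}$, with $\ip{x}{y}=\tr(x^\top y)$, $\|x\|^2=\ip{x}{x}$ and $\|x\|_T^2=\ip{x}{Tx}$. For a matrix acting as an operator, $\|\cdot\|$ is the spectral norm. The superscript $+$ marks the next iterate.

\section{Preliminaries}

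\subsection{Graph Theory}

Let $\mathcal G$ be a connected undirected graph on $l\ge2$ nodes with edge weights $a_{ij}>0$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $L$. The eigenvalues of $L$ are $0=\nu_1<\nu_2\le\dots\le\nu_l$, and $\chi=\nu_l/\nu_2$. The hop distance is $\dist(i,j)$. A matrix whose entries or blocks are indexed by the nodes has \emph{range} $r$ if its $(i,j)$ entry or block vanishes whenever $\dist(i,j)>r$. A polynomial of degree $r$ in $L$ has range $r$. A family of bounded-degree graphs is a family of \emph{expanders} if $\inf\nu_2>0$.

The graph is \emph{$r$-walk-regular} \cite{dalfo2009} if, for each $k\ge0$, the entries $(L^k)_{ij}$ with $\dist(i,j)\le r$ depend only on $\dist(i,j)$. Vertex-transitive graphs, with weights respected by the symmetries, are $0$-walk-regular. Unweighted distance-regular graphs, such as rings and hypercubes, are $r$-walk-regular for every $r$.

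\subsection{Contraction Theory}

\textit{Definition 1:} Let $\mathcal F$ be a Lipschitz map of a linear subspace $\mathcal Z$ into itself. A continuous symmetric matrix function $M(z)$, positive definite on $\mathcal Z$, is a \emph{contraction metric} with rate $\tau\in(0,1)$ if
\begin{equation}\label{eq:def}
\|\mathrm D\mathcal F(z)\xi\|_{M(\mathcal F(z))}\le\tau\|\xi\|_{M(z)}
\end{equation}
for all $\xi\in\mathcal Z$ and all $z\in\mathcal Z$ at which $\mathcal F$ is differentiable.

\section{Problem Formulation}

At a given sampling instant, the DMPC problem of \cite{su2019} minimizes $\sum_iJ_i(\mathsf u_i)$ over input sequences $\mathsf u_i\in\mathcal U_i$, subject to the tightened coupled constraint $\sum_if_i(\mathsf u_i)\le b$ in $\mathbb R^n$. Here $n$ is the horizon times the number of coupled constraints. The local dual functions are
\begin{equation*}
\Psi_i(\lambda_i)=\sup_{\mathsf u_i\in\mathcal U_i}\big\{-J_i(\mathsf u_i)-\lambda_i^\top(f_i(\mathsf u_i)-b/l)\big\}.
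\end{equation*}

\textit{Assumption 1:} Each $\Psi_i:\mathbb R^n\to\mathbb R$ is $\underline\sigma$-strongly convex and has a $\overline\sigma$-Lipschitz gradient, where $\kappa=\overline\sigma/\underline\sigma>1$.

Agent $i$ stores $z_i=(\lambda_i,\gamma_i)\in\mathbb R^{2n}$. With $\nabla\Psi(\lambda)$ stacking the local gradients, the PDGD $z^+=\mathcal F(z)$ is
\begin{subequations}\label{eq:pdgd}
\begin{align}
\lambda^+&=\lambda-\alpha\big(\nabla\Psi(\lambda)+\gamma+\rho L\lambda\big),\\
\gamma^+&=\gamma+\beta L\lambda,
\end{align}
\end{subequations}
with $\alpha,\beta>0$ and $\rho\ge0$. It evolves on the invariant subspace $\mathcal Z=\{(\lambda,\gamma):\one^\top\gamma=0\}$. The case $\rho=0$ is \cite[Eq.~(32)]{su2019} with common step-sizes. As in that equation, no projection onto $\lambda\ge0$ is applied. The case $\rho=2\beta$ is EXTRA \cite{shi2015} with mixing matrix $I-\alpha\rho L$.

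\textit{Definition 2:} The PDGD with given $\alpha,\beta,\rho$ is \emph{$r$-locally contractive} if, for every choice of the $\Psi_i$ satisfying Assumption 1, it has a contraction metric $M(z)$ of range $r$. The least $r$ for which this holds with $\rho=0$ and some $\alpha,\beta>0$ is denoted by $r^*$.

The metric may depend on all the $\Psi_i$ and on the whole state. Only its sparsity is restricted, and $r=0$ means that it is block diagonal.

Put $c=(\overline\sigma+\underline\sigma)/2$. Replacing $(\Psi_i,\gamma,\alpha,\beta,\rho)$ by $(\Psi_i/c,\gamma/c,c\alpha,\beta/c,\rho/c)$, we assume from now on that $c=1$. With
\begin{equation*}
\delta=\frac{\kappa-1}{\kappa+1},\qquad\delta_0=\frac{2\delta}{\pi},
\end{equation*}
Assumption 1 then says that $\underline\sigma=1-\delta$, $\overline\sigma=1+\delta$, and that $\nabla\Psi_i-\mathrm{id}$ is $\delta$-Lipschitz. The next assumption is needed only in Lemma 3, Theorem 2 and Corollary 1.

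\textit{Assumption 2:} Every edge has weight $a_{ij}\ge1$, and $d_i\le D$ for all $i$.

\section{Main Results}

\subsection{The Differential Dynamics}

Let $K=I+\rho L$. For $\xi=(x,y)\in\mathcal Z$ and $u\in\mathbb R^{l\times n}$, define
\begin{equation}\label{eq:step}
w=Kx+y+u,\quad x^+=x-\alpha w,\quad y^+=y+\beta Lx.
\end{equation}
Call this step \emph{admissible} if $\|u_i\|\le\delta\|x_i\|$ for all $i$. If $\nabla^2\Psi_i=I+E_i$ at a point, the differential dynamics there are \eqref{eq:step} with $u_i=E_ix_i$, which is admissible. Conversely, every admissible step arises from symmetric $E_i$ with $\|E_i\|\le\delta$, namely multiples of reflections.

For $l\times l$ matrices $R=R^\top$, $N$ and $P=P^\top$, let
\begin{equation}\label{eq:V}
V(\xi)=\tfrac1\alpha\ip{x}{Rx}+\tfrac2\alpha\ip{x}{Ny}+\tfrac1\beta\ip{y}{Py}.
\end{equation}
Expanding $\Delta V=V(\xi^+)-V(\xi)$ gives
\begin{align}
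\Delta V={}&-2\ip{w}{Rx}+\alpha\ip{w}{Rw}-2\ip{w}{N(y+\beta Lx)}\nonumber\\
&+\tfrac{2\beta}{\alpha}\ip{x}{NLx}+2\ip{y}{PLx}+\beta\ip{Lx}{PLx}.\label{eq:dV}
\end{align}

\textit{Lemma 1:} There is a function $\Psi^\circ$ satisfying Assumption 1 such that, for all $\mathcal G,\alpha,\beta,\rho,r$, the following are equivalent.
\begin{enumerate}[(i)]
\item The PDGD is $r$-locally contractive.
\item The PDGD with $\Psi_1=\dots=\Psi_l=\Psi^\circ$ has a contraction metric of range $r$.
\item There are $R,N,P$ of range $r$ and $\tau<1$ such that $V$ is positive definite on $\mathcal Z$ and $V(\xi^+)\le\tau^2V(\xi)$ for every admissible step.
\end{enumerate}

\textit{Proof.} We first construct $\Psi^\circ$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For a symmetric $E$ with $\|E\|<\delta$, consider on $\mathbb R^n$ the smooth function
\begin{equation*}
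\phi_E(v)=\tfrac12v^\top Ev\,\varphi(\varepsilon\ln\|v\|).
\end{equation*}
It vanishes outside the unit ball and has Hessian $E$ near $0$. Its Hessian has norm at most $\|E\|+O(\varepsilon)$ everywhere, and we choose $\varepsilon>0$ so that this is at most $\delta$. Take a sequence $E^{k}$ of such matrices having every symmetric matrix of norm at most $\delta$ as a limit point. Take disjoint closed balls with centers $c^k\to0$ and radii $s_k\to0$, none containing $0$, and put
\begin{equation*}
\Psi^\circ(v)=\tfrac12\|v\|^2+\sum_ks_k^2\,\phi_{E^k}\big((v-c^k)/s_k\big).
\end{equation*}
The gradients of the partial sums of the series are $\delta$-Lipschitz and converge uniformly. Hence $\Psi^\circ$ satisfies Assumption 1, $\nabla\Psi^\circ(0)=0$, and $\nabla^2\Psi^\circ(c^k)=I+E^k$.

The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. Assume (ii), and let $E_1,\dots,E_l$ be symmetric with norms at most $\delta$. Apply \eqref{eq:def} at $z=(\lambda,0)$, where each $\lambda_i$ runs through centers tending to $0$ at which the Hessians tend to $I+E_i$. Then $z\to0$ and $\mathcal F(z)\to0$. By continuity of $M$, we get $\|\xi^+\|_{M(0)}\le\tau\|\xi\|_{M(0)}$ for every admissible step. Admissibility is preserved when one orthogonal matrix is applied to all $x_i,y_i,u_i$. Averaging $\|\xi\|_{M(0)}^2$ over the orthogonal group replaces each $n\times n$ sub-block $B$ of $M(0)$ by $(\tr B/n)I$. The result has the form \eqref{eq:V} and satisfies (iii). \qedb

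\textit{Remark 1:} For $n=1$ one can take
$\Psi^\circ(v)=\frac12\underline\sigma v^2+\frac12(\overline\sigma-\underline\sigma)\max(v,0)^2$.
Indeed, $E_i=\pm\delta$ occur arbitrarily near $0$, and $V(\xi^+)$ is convex in $u$. This is the dual function of a quadratic program with one local inequality constraint. If only constant metrics are allowed, as in \cite{su2019}, then $\Psi^\circ$ can be taken $C^\infty$ in any dimension by sending the balls to infinity.

\subsection{Construction of Local Metrics}

The following theorem turns a sparse approximate inverse of $L$ into a metric. For $P=\operatorname{diag}(1/d_i)$ the metric is that of \cite[Eq.~(33)]{su2019} at $\alpha=1$, up to a scalar factor for each agent.

\textit{Theorem 1:} Let $P$ be symmetric of range $r$, and suppose that $\|v-LPv\|\le\eta\|v\|$ for all $v\perp\one$, where $\eta\ge0$ and $\mu:=1-\delta^2-\eta^2>0$. Take $\rho=0$, $\alpha=1$ and $\beta=\mu/(20\nu_l)$. Then, under Assumption 1, \eqref{eq:V} with $R=N=I$ is a contraction metric with $\tau^2=1-\mu^2/(164\chi)$. Consequently,
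\begin{equation}\label{eq:upper}
r^*\le\min\big\{\operatorname{diam}\mathcal G,\ \tfrac14\sqrt\chi\,\ln\kappa\big\}.
\end{equation}

\textit{Proof.} Let $v\perp\one$ be a unit eigenvector of the compression of $P$ to $\one^\perp$, with eigenvalue $\theta$. Then $LPv=\theta Lv$, so $|1-\theta\,v^\top Lv|\le\eta$. Since $1-\eta\ge\mu/2$, it follows that $10\le\theta/\beta\le40\chi/\mu$. Therefore, on $\mathcal Z$,
\begin{equation*}
\|x+y\|^2+9\|y\|^2\le V(\xi)\le\tfrac{41\chi}{\mu}\big(\|x\|^2+\|y\|^2\big).
\end{equation*}
Substituting $w=x+y+u$ into \eqref{eq:dV} yields
\begin{align*}
\Delta V={}&\|u\|^2-\|x\|^2-\|y\|^2-2\ip{x}{y-LPy}\\
&-2\beta\ip{y+u}{Lx}+\beta\ip{x}{LPLx}.
\end{align*}
For an admissible step the first line is at most
\begin{equation*}
-(1-\delta^2)\|x\|^2+2\eta\|x\|\|y\|-\|y\|^2\le-\tfrac\mu2\big(\|x\|^2+\|y\|^2\big),
\end{equation*}
because the $2\times2$ matrix of the negated form has determinant $\mu$ and trace in $(0,2]$. Since $\|LPLx\|\le2\nu_l\|x\|$, the second line is at most $5\beta\nu_l(\|x\|^2+\|y\|^2)$. Hence $\Delta V\le-\frac\mu4(\|x\|^2+\|y\|^2)$, which gives the rate.

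The pseudoinverse $P=L^\dagger$ has $\eta=0$, so $r^*\le\operatorname{diam}\mathcal G$. If $\chi=1$, then $P=I/\nu_2$ has $\eta=0$. Otherwise we use the Chebyshev preconditioner familiar from accelerated consensus \cite{scaman2017}. With $C_{r+1}$ the Chebyshev polynomial, define $p$ of degree $r$ by
\begin{equation*}
1-\nu p(\nu)=C_{r+1}\Big(\frac{\nu_l+\nu_2-2\nu}{\nu_l-\nu_2}\Big)\Big/C_{r+1}\Big(\frac{\chi+1}{\chi-1}\Big).
\end{equation*}
Then $P=p(L)$ has $\eta=1/\cosh((r+1)\vartheta)$, where $\vartheta=\ln\frac{\sqrt\chi+1}{\sqrt\chi-1}\ge2/\sqrt\chi$. Also
\begin{equation}\label{eq:cosh}
\sqrt{1-\delta^2}=\frac{2\sqrt\kappa}{\kappa+1}=\frac1{\cosh(\frac12\ln\kappa)}.
\end{equation}
Thus $\mu>0$ whenever $r+1>\frac14\sqrt\chi\ln\kappa$. \qedb

\subsection{Necessity of Expansion}

Padding with zero columns shows that Lemma 1(iii) for any $n$ implies the same statement for $n=1$. In this subsection $x,y,u,w$ are therefore vectors in $\mathbb R^l$. The next lemma is an instance of the $\pi/2$ matrix cube bound of Ben-Tal and Nemirovski \cite{bental2002}, and we follow their Gaussian argument.

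\textit{Lemma 2:} Suppose Lemma 1(iii) holds. Then there is $T=\operatorname{diag}(t_i)$ with all $t_i>0$ such that
\begin{equation*}
Q(x,y,w):=\|w-Kx-y\|_T^2-\delta_0^2\|x\|_T^2-\Delta V\ge0
\end{equation*}
for all $x,w\in\mathbb R^l$ and $y\perp\one$, where $\Delta V$ is given by \eqref{eq:dV}.

\textit{Proof.} Choose coordinates on $\mathcal Z$ in which $V(\xi)=\|\xi\|^2$, and write $\xi^+=A\xi+\sum_iu_ib_i$ and $x_i=c_i^\top\xi$. Taking $u_i=\pm\delta x_i$ gives, for all $\zeta$ and $\xi$,
\begin{equation}\label{eq:cube}
2\zeta^\top A\xi+2\delta\sum_i|b_i^\top\zeta||c_i^\top\xi|\le\tau\big(\|\zeta\|^2+\|\xi\|^2\big).
\end{equation}
For $t\in(0,\infty)^l$ put
\begin{equation*}
\Gamma_t(\zeta,\xi)=2\zeta^\top A\xi+\sum_i\Big(\frac{(b_i^\top\zeta)^2}{t_i}+t_i\delta_0^2(c_i^\top\xi)^2\Big).
\end{equation*}
Let $(\zeta,\xi)$ be centered Gaussian with covariance $X$ of trace one. Standard jointly Gaussian variables $g,h$ with correlation $s$ satisfy
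$\mathbb E|gh|=\frac2\pi(\sqrt{1-s^2}+s\arcsin s)\ge\frac2\pi$.
Hence \eqref{eq:cube} implies $\inf_t\mathbb E\,\Gamma_t\le\tau$. This expectation is convex in $t$ and linear in $X$, which ranges over a compact convex set. By the minimax theorem \cite{sion1958}, a single $t$ gives $\mathbb E\,\Gamma_t\le1$ for all $X$, that is, $\Gamma_t\le\|\zeta\|^2+\|\xi\|^2$. For arbitrary $u$, take $\zeta=\xi^+$ and use $(b_i^\top\zeta)^2/t_i\ge2u_ib_i^\top\zeta-t_iu_i^2$. This gives $\Delta V\le\|u\|_T^2-\delta_0^2\|x\|_T^2$. \qedb

We record four consequences of \eqref{eq:dV} and Lemma 2, using that $R$ is positive definite and that $P$ is positive definite on $\one^\perp$. For $y\perp\one$,
\begin{align}
0\le Q(0,y,y)&\le2y^\top Ny,\label{eq:c1}\\
0\le Q(0,y,w)&\le\|w-y\|_T^2+2w^\top Ny,\label{eq:c2}\\
0\le Q(x,y,0)&\le\|Kx+y\|_T^2-\delta_0^2\|x\|_T^2\nonumber\\
&\quad-\tfrac{2\beta}\alpha x^\top NLx-2y^\top PLx,\label{eq:c3}\\
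0\le Q(\one,0,\one)&\le2\,\one^\top R\one-\delta_0^2\tr T.\label{eq:c4}
\end{align}

\textit{Lemma 3:} Under Assumption 2, let $g\in\mathbb R^l$ be supported on at most $m<l$ nodes. Then
\begin{equation*}
\|g\|_1\le m\sum_{\text{edges }\{i,k\}}|g_i-g_k|,\qquad\|g\|_1\le m^2\|Lg\|_1.
\end{equation*}

\textit{Proof.} A node where $|g|$ is largest is joined to a zero of $g$ by a path of at most $m$ edges. Hence $\|g\|_\infty\le\sum|g_i-g_k|$. By the Cauchy--Schwarz inequality along the path, $\|g\|_\infty^2\le m\,g^\top Lg\le m\|g\|_\infty\|Lg\|_1$. Finally, $\|g\|_1\le m\|g\|_\infty$. \qedb

\textit{Theorem 2:} Under Assumption 2, suppose the PDGD is $r$-locally contractive for some $n\ge1$, $\alpha,\beta>0$ and $\rho\ge0$. Then
\begin{equation}\label{eq:gap}
\nu_2\ge H^{-66},\qquad H:=\frac{(1+\rho)(D+2)^{r+3}}{\delta_0}.
\end{equation}

\textit{Proof.} Put $m=(D+2)^{r+3}$, so that $27\le m\le H$. Since $\nu_l\le2D$, the numbers $\|K\|/\delta_0$, $\|K+L\|$, $\|I-L\|$ and $2/\delta_0$ are at most $H$. A unit eigenvector for $\nu_2$ takes both signs and has an entry of size at least $l^{-1/2}$, so summing along a path gives $\nu_2\ge l^{-2}$. We may therefore assume $l>m$. Every ball of radius $r+2$ has at most $m$ nodes, so Lemma 3 applies to vectors supported in such a ball. Take $R,N,P,T$ from Lemmas 1 and 2. The proof has four steps.

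\textbf{Ratio of the step-sizes:} For an edge $\varepsilon=\{i,k\}$ let $g_\varepsilon=e_i-e_k$, and set
\begin{equation*}
h_\varepsilon=Q(0,g_\varepsilon,g_\varepsilon),\qquad q_j=Q(e_j,0,0).
\end{equation*}
Since $L=\sum_\varepsilon a_\varepsilon g_\varepsilon g_\varepsilon^\top$ with $a_\varepsilon\ge1$, \eqref{eq:c1} gives $\sum h_\varepsilon\le2\tr(NL)$. By \eqref{eq:c3}, $\sum q_j\le\|K\|^2\tr T-\frac{2\beta}\alpha\tr(NL)$. Therefore $\sum q_j+\frac\beta\alpha\sum h_\varepsilon\le\|K\|^2\tr T$, and
\begin{equation}\label{eq:amgm}
\Big(\sum_\varepsilon h_\varepsilon\sum_jq_j\Big)^{1/2}\le\tfrac12\sqrt{\alpha/\beta}\,\|K\|^2\tr T.
\end{equation}
Let $Z=R+\beta NL-PL$, which has range $r+1$. By \eqref{eq:dV},
\begin{equation*}
Q(x,y,y)=Q(x,0,0)+Q(0,y,y)+2y^\top Zx.
\end{equation*}
As $Q$ is positive semidefinite, $|g_\varepsilon^\top Ze_j|\le\sqrt{h_\varepsilon q_j}$. The left side vanishes unless $\varepsilon$ has an endpoint within distance $r+1$ of $j$. Each $j$ belongs to at most $m$ such pairs, and so does each $\varepsilon$. Since $\one^\top Z\one=\one^\top R\one$, we obtain from \eqref{eq:c4}, Lemma 3 and the Cauchy--Schwarz inequality that
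\begin{align*}
\tfrac12\delta_0^2\tr T&\le\sum_j\|Ze_j\|_1\le m\sum_{\varepsilon,j}|g_\varepsilon^\top Ze_j|\\
&\le m^2\Big(\sum_\varepsilon h_\varepsilon\sum_jq_j\Big)^{1/2}.
\end{align*}
Together with \eqref{eq:amgm}, this gives $\beta/\alpha\le H^8$.

\textbf{Comparison of nearby weights:} Let $s=\min(\alpha,\beta)$. For any $x$, choose $y=(\beta/s)Lx$ and $w=-(s/\alpha)x$. Then $\xi^+=(1+s)\xi$, so $\Delta V\ge0$, and Lemma 2 gives
\begin{equation}\label{eq:res}
\delta_0\|x\|_T\le\omega\|(\theta I+L)x\|_T,
\end{equation}
where $\omega=\rho+\beta/s\in[1,2H^8]$ and $\theta=(1+s/\alpha)/\omega\in(0,2]$. The matrix $DI-L$ is entrywise nonnegative, has row sums $D$, and has entries at least $1$ on the edges. Hence
\begin{equation*}
(\theta I+L)^{-1}=\sum_{k\ge0}(\theta+D)^{-k-1}(DI-L)^k
\end{equation*}
has $(i,j)$ entry at least $1/m$ when $\dist(i,j)\le r+2$. Taking $x=(\theta I+L)^{-1}e_j$ in \eqref{eq:res} gives $\sqrt{t_i}\le2H^9\sqrt{t_j}$ for such pairs. Thus
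\begin{equation}\label{eq:harnack}
t_i\le H^{19}t_j\quad\text{if }\dist(i,j)\le r+2.
\end{equation}

\textbf{Size of $P$:} The matrix $Y=LPL$ is positive semidefinite and has range $r+2$. Apply \eqref{eq:c3} with $(x,y)=(e_j,Le_j)$ and \eqref{eq:c2} with $(y,w)=(Le_j,e_j)$. This yields
\begin{equation*}
2Y_{jj}\le\|(K+L)e_j\|_T^2+\tfrac\beta\alpha\|(I-L)e_j\|_T^2.
\end{equation*}
By \eqref{eq:harnack}, each squared norm on the right is at most $H^{21}t_j$, so $Y_{jj}\le H^{29}t_j$. Then $|Y_{ij}|\le\sqrt{Y_{ii}Y_{jj}}\le H^{39}t_j$ for $\dist(i,j)\le r+2$, and $\|Ye_j\|_1\le H^{40}t_j$. Lemma 3 applied to $PLe_j$ gives $\|PLe_j\|_1\le H^{42}t_j$. Consequently, for $\dist(i,j)\le r+1$,
\begin{equation*}
|(LP)_{ij}|=|(PL)_{ji}|\le H^{42}t_i\le H^{61}t_j,
\end{equation*}
so that $\|LPe_j\|_1\le H^{62}t_j$. Lemma 3 applied to $Pe_j$ gives $\|Pe_j\|_1\le H^{64}t_j$. By symmetry of $P$, for every $v$,
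\begin{equation}\label{eq:Pbound}
v^\top Pv\le\sum_jv_j^2\|Pe_j\|_1\le H^{64}\|v\|_T^2.
\end{equation}

\textbf{The slowest mode:} Let $Lv=\nu_2v$ with $v\ne0$, and take $(x,y)=(v,-Kv)$ in \eqref{eq:c3}. Since $v^\top Nv\ge0$ by \eqref{eq:c1},
\begin{equation*}
\delta_0^2\|v\|_T^2\le2\nu_2(1+\rho\nu_2)\,v^\top Pv.
\end{equation*}
As $2(1+\rho\nu_2)/\delta_0^2\le H^2$, \eqref{eq:Pbound} gives \eqref{eq:gap}. \qedb

\textit{Corollary 1:} Fix $\kappa>1$ and $D$. For a family of graphs satisfying Assumption 2, $\sup r^*<\infty$ if and only if $\inf\nu_2>0$. More precisely, for every $n\ge1$,
\begin{equation*}
\frac{\frac1{66}\ln\frac1{\nu_2}-\ln\frac1{\delta_0}}{\ln(D+2)}-3\le r^*\le\sqrt{\frac{D}{8\nu_2}}\,\ln\kappa.
\end{equation*}

\textit{Proof.} Combine \eqref{eq:gap} at $\rho=0$ with \eqref{eq:upper} and $\chi\le2D/\nu_2$. \qedb

\textit{Remark 2:} The exponent $66$ has not been optimized, but both orders in $\nu_2$ are attained. A complete binary tree has $\nu_2\le2/(l-1)$, as is seen from the vector equal to $\pm1$ on the two subtrees of the root. Its diameter is $O(\log l)$, so $r^*=\Theta(\log(1/\nu_2))$. Rings have $r^*=\Theta(\nu_2^{-1/2})$ by Corollary 2 below.

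\textit{Remark 3:} The lower bounds concern the node variables $(\lambda_i,\gamma_i)$. Suppose instead that a multiplier $\varsigma$ is stored on the edges, with $\gamma=B\varsigma$, where $L=BB^\top$ is the weighted incidence factorization and $\varsigma$ lies in the range of $B^\top$. Then $\ip{\gamma}{L^\dagger\gamma}=\|\varsigma\|^2$, and Theorem 1 with $P=L^\dagger$ couples only nodes and their incident edges. This is a discrete-time counterpart of the metric in \cite{gokhale2023}. Passing from edge to node multipliers leaves the iterates $\lambda$ unchanged, but it can force the metric to become nonlocal.

\subsection{The Exact Threshold}

On sufficiently regular graphs, the construction of Theorem 1 is optimal among all metrics and step-sizes. Define
\begin{equation*}
\eta_r=\min_{\deg p\le r}\ \max_{2\le k\le l}|1-\nu_kp(\nu_k)|,
\end{equation*}
and let $\bar m$ be the largest multiplicity of an eigenvalue of $L$.

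\textit{Theorem 3:} Let $\mathcal G$ be $r$-walk-regular.
\begin{enumerate}[(i)]
\item If $n\ge2\bar m$, then $r^*\le r$ if and only if
\begin{equation}\label{eq:exact}
\eta_r<\frac{2\sqrt\kappa}{\kappa+1}.
\end{equation}
\item For every $n\ge1$, $r^*\le r$ implies $\eta_r\le\sqrt{1-\delta_0^2}$.
\end{enumerate}

\textit{Proof.} Condition \eqref{eq:exact} is sufficient by Theorem 1 and \eqref{eq:cosh}. For the other claims, take $R,N,P$ from Lemma 1 with $\rho=0$. We may assume that $L$ has at least two distinct nonzero eigenvalues, since otherwise $\eta_r=0$.

Let $A_s$ be the zero-one matrix of the pairs at distance $s$, for $s\le\min(r,\operatorname{diam}\mathcal G)$. By walk-regularity, $L^s$ is a combination of $A_0,\dots,A_s$, and the coefficient of $A_s$ is nonzero because it has sign $(-1)^s$. Hence $A_s$ is a polynomial of degree $s$ in $L$. Averaging the entries of $P$ over each distance class thus produces a matrix $p(L)$ with $\deg p\le r$. The spectral projector $\Pi_\nu$ of an eigenvalue $\nu$, of rank $m_\nu$, is a polynomial in $L$, so it is constant on each of these classes. Therefore
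\begin{equation}\label{eq:trace}
(\Pi_\nu)_{ii}=m_\nu/l,\qquad\tr(P\Pi_\nu)=m_\nu p(\nu).
\end{equation}

(i) Let $g_1$ and $g_2$ be the largest and smallest values of $\nu p(\nu)$ on the nonzero spectrum, attained at distinct eigenvalues $\nu^{(1)}$ and $\nu^{(2)}$. For $\nu=\nu^{(k)}$, let $U_k$ be $\sqrt{l/m_\nu}$ times a matrix whose columns are an orthonormal basis of the eigenspace. By \eqref{eq:trace}, each row of $U_k$ has unit length. For $a,a'\in\mathbb R^2$ with $a\ne0$ and $\|a'-a\|\le\delta\|a\|$, form the $l\times n$ matrices
\begin{equation*}
x=[\,a_1U_1\ \ a_2U_2\ \ 0\,],\qquad y=-[\,a_1'U_1\ \ a_2'U_2\ \ 0\,],
\end{equation*}
and $u=-x-y$. Then $\|u_i\|=\|a'-a\|$ and $\|x_i\|=\|a\|$, so the step is admissible, and $w=0$. The columns of $x$ are zero or eigenvectors orthogonal to $\one$, so $\ip{x}{NLx}\ge0$ by \eqref{eq:c1}. With $G=\operatorname{diag}(g_1,g_2)$, \eqref{eq:dV} and \eqref{eq:trace} give
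\begin{equation*}
0>\Delta V\ge2\ip{y}{PLx}=-2l\,a'^\top Ga.
\end{equation*}
Minimizing $a'^\top Ga$ over $a'$ shows that $a^\top Ga>\delta\|a\|\|Ga\|$ for all $a\ne0$. In particular $g_1,g_2>0$. The extremal vector $a=(\sqrt{g_2},\sqrt{g_1})$ of the Kantorovich inequality gives $2\sqrt{g_1g_2}>\delta(g_1+g_2)$, that is,
\begin{equation*}
\frac{g_1-g_2}{g_1+g_2}<\sqrt{1-\delta^2}.
\end{equation*}
The left side is the residual of the polynomial $2p/(g_1+g_2)$, which proves \eqref{eq:exact}.

(ii) Let $\bar t=\tr T/l$ and let $\nu\ne0$ be an eigenvalue. Apply \eqref{eq:c3} with $(x,y)=(v,-sv)$, drop the term in $N$ by \eqref{eq:c1}, and sum over an orthonormal basis $v$ of the eigenspace. By \eqref{eq:trace},
\begin{equation*}
(1-s)^2-\delta_0^2+2s\,\nu p(\nu)/\bar t\ge0\quad\text{for all }s\in\mathbb R.
\end{equation*}
The choice $s=1-\nu p(\nu)/\bar t$ gives $s^2\le1-\delta_0^2$. Hence $p/\bar t$ has residual at most $\sqrt{1-\delta_0^2}$. \qedb

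\textit{Corollary 2:} (i) If $\mathcal G$ is vertex-transitive and $n\ge2\bar m$, then $r^*=0$ if and only if
\begin{equation}\label{eq:diag}
(\sqrt\kappa-1)(\sqrt\chi-1)<2.
\end{equation}
(ii) On the unweighted ring with $l\ge3$ nodes, for every $n\ge1$,
\begin{equation*}
\frac{\delta l}{14}-1\le r^*\le\delta l.
\end{equation*}

\textit{Proof.} (i) The case $\chi=1$ is covered by Theorem 1. Otherwise $\eta_0=(\chi-1)/(\chi+1)=1/\cosh\vartheta$. By \eqref{eq:cosh}, condition \eqref{eq:exact} reads $\frac{\sqrt\chi+1}{\sqrt\chi-1}>\sqrt\kappa$, which is \eqref{eq:diag}.

(ii) The eigenvalues are $2-2\cos(2\pi k/l)$, so $\sqrt\chi\le1/\sin(\pi/l)\le l/2$. The upper bound follows from \eqref{eq:upper}, using $\ln\kappa\le4\delta$ if $\delta\le\frac12$ and the diameter otherwise.

For the lower bound, substitute $\nu=2-2\cos\theta$ into the residual given by Theorem 3(ii). We obtain an even trigonometric polynomial $q$ of degree at most $r^*+1$, with $q(0)=1$ and $|q(2\pi k/l)|\le\sqrt{1-\delta_0^2}$ for $0<k<l$. Put $s=\pi(r^*+1)/l$ and suppose $s\le1$. Bernstein's inequality gives $|q''|\le(r^*+1)^2\|q\|_\infty$. A maximizer of $|q|$ lies within $\pi/l$ of a grid point, so $(1-s^2/2)\|q\|_\infty\le1$ and $\|q\|_\infty\le2$. Since $q'(0)=0$,
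\begin{equation*}
\delta_0^2/2\le1-q(2\pi/l)\le4s^2.
\end{equation*}
Thus $s\ge\delta_0/\sqrt8$, which also holds if $s>1$. It follows that $r^*+1\ge\delta l/(\sqrt2\pi^2)\ge\delta l/14$. \qedb

\textit{Remark 4:} On a ring with $l>14/\delta$, no block-diagonal metric is valid for the whole class, whatever the common step-sizes. In particular, the omitted terms in \cite[Theorem~1]{su2019} cannot be compensated there by retuning the step-sizes or the agent-wise blocks.

\section{Non-Quadratic Certificates}

We next consider differential Lyapunov functions in the spirit of \cite{forni2014}, which include Finsler metrics. Call a function of $\xi$ \emph{$r$-local} if it is a finite sum, or a finite maximum, of continuous functions, each depending only on the $\xi_i$ in a set of nodes with mutual distances at most $r$. The proof below realizes a semidefinite dual solution by high-dimensional vectors, as is done in performance estimation \cite{taylor2017}.

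\textit{Theorem 4:} Let $n\ge3l$, fix $\alpha,\beta,\rho$, and let all $\Psi_i=\Psi^\circ$. Suppose $W(z,\xi)$ is continuous on $\mathcal Z\times\mathcal Z$, is zero for $\xi=0$ and positive otherwise, and satisfies
\begin{equation*}
W(\mathcal F(z),\mathrm D\mathcal F(z)\xi)\le\tau^2W(z,\xi)
\end{equation*}
with $\tau\in(0,1)$ wherever $\mathcal F$ is differentiable. If $W(0,\cdot)$ is $r$-local, then the PDGD is $r$-locally contractive.

\textit{Proof.} Put $W_0=W(0,\cdot)$. The limit argument of Lemma 1 gives $W_0(\xi^+)\le\tau^2W_0(\xi)$ for all admissible steps. In particular, the linear system \eqref{eq:step} with $u=0$ is asymptotically stable.

On the $(3l-1)$-dimensional space of single columns $(x,y,u)$ with $y\perp\one$, consider the convex cone of quadratic forms
\begin{equation}\label{eq:cone}
\|u\|_T^2-\delta^2\|x\|_T^2-\Delta V.
\end{equation}
Here $T$ is any nonnegative diagonal matrix, and $V$ is any form \eqref{eq:V} of range $r$, not necessarily positive.

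Suppose the cone contains a positive definite form. Summing over $n$ columns shows that $\Delta V<0$ for every admissible step with $\xi\ne0$. Along a trajectory with $u=0$, the value of $V$ decreases to zero, so $V$ is positive definite. Compactness then gives Lemma 1(iii).

Otherwise, separation gives a nonzero positive semidefinite matrix $X$ whose pairing with every form \eqref{eq:cone} is nonpositive. Write $X$ as a sum of $n$ outer products and use the factors as columns. We obtain $l\times n$ matrices $(x,y,u)\ne0$ for which \eqref{eq:cone} is nonpositive for all $T$ and $V$. Taking $V=0$ shows that the step is admissible, and hence that $\xi\ne0$. Taking $T=0$ and $\pm V$ shows that $\Delta V=0$ for every $V$ of range $r$. So the step preserves the inner products $x_i^\top x_j$, $x_i^\top y_j$ and $y_i^\top y_j$ whenever $\dist(i,j)\le r$.

On each node set $S$ occurring in $W_0$, the vectors before and after the step therefore have the same Gram matrix. Hence $\xi_S^+=\xi_SO_S$ for an orthogonal $n\times n$ matrix $O_S$. If $W_0$ is a sum, then $W_0(\xi O)$ and $W_0(\xi^+O)$ have the same Haar average over orthogonal $O$. If it is a maximum, they have the same maximum over $O$. Both are impossible, because $\xi O\mapsto\xi^+O$ is an admissible step and $W_0(\xi O)>0$. \qedb

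The obstruction is specific to contraction, which compares two arbitrary trajectories. Convergence to the optimum can be certified agent by agent, using a conjugate Bregman function as in zero-gradient-sum algorithms \cite{lu2012}.

\textit{Proposition 1:} Under Assumption 1, let $\rho=0$, $\alpha=1$ and $\beta\le\underline\sigma^2/(4\nu_l)$. Let $z^*$ be the unique fixed point of the PDGD in $\mathcal Z$. There are functions $U_i(z_i)$, depending on $\Psi_i$ and $z_i^*$, such that $U=\sum_iU_i$ is positive definite about $z^*$ and strictly decreases at every other point of $\mathcal Z$.

\textit{Proof.} At $z^*$, every $\lambda_i^*$ is the minimizer of $\sum_j\Psi_j$ and $\gamma_i^*=-\nabla\Psi_i(\lambda_i^*)$. Write $(x,y)=z-z^*$ and $w=\nabla\Psi(\lambda)+\gamma$. Let $\widehat\psi_i$ be the convex conjugate of
$x_i\mapsto\Psi_i(\lambda_i^*+x_i)-\Psi_i(\lambda_i^*)+x_i^\top\gamma_i^*$.
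It is positive definite, has a $1/\underline\sigma$-Lipschitz gradient, and satisfies $x_i=\nabla\widehat\psi_i(w_i-y_i)$. Put $U_i=\widehat\psi_i(-y_i)+\|w_i\|^2/\underline\sigma$. The sum of the first terms changes in one step by at most
\begin{equation*}
-\beta\ip{x}{Lx}+\tfrac\beta{\underline\sigma}\|w\|\|Lx\|+\tfrac{\beta^2}{2\underline\sigma}\|Lx\|^2.
\end{equation*}
Moreover, $\|w^+\|\le\delta\|w\|+\beta\|Lx\|$, so $\|w^+\|^2\le\delta\|w\|^2+\beta^2\|Lx\|^2/\underline\sigma$. Using $\underline\sigma=1-\delta$ and $\|Lx\|^2\le\nu_l\ip{x}{Lx}$, we get
\begin{align*}
U^+-U&\le-\tfrac12\|w\|^2-\beta\ip{x}{Lx}+\tfrac{2\beta^2}{\underline\sigma^2}\|Lx\|^2\\
&\le-\tfrac12\|w\|^2-\tfrac\beta2\ip{x}{Lx}.
\end{align*}
The last expression vanishes only at the fixed point. \qedb

\section{Example}

Consider unweighted rings with $n\ge4$. Since $\bar m=2$, Theorem 3(i) applies, and the thresholds can be evaluated in closed form. For even $l$ we have $\sqrt\chi=1/\sin(\pi/l)$, so a block-diagonal metric exists exactly when
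\begin{equation*}
\kappa<\Big(\frac{1+\sin(\pi/l)}{1-\sin(\pi/l)}\Big)^2.
\end{equation*}
For the topology and dimension of the water-tank example in \cite{su2019}, where $l=4$ and $n=8$, the bound is $17+12\sqrt2\approx33.97$. It falls to $9$ for $l=6$, to about $1.88$ for $l=20$, and to about $1.13$ for $l=100$. Thus a four-agent experiment tolerates far worse conditioning than a large ring does.

For $l=6$ the distinct nonzero eigenvalues are $1$, $3$ and $4$, so $\eta_0=3/5$ and $\eta_2=0$. Every quadratic $q$ satisfies $q(0)=2q(1)-2q(3)+q(4)$, which gives $\eta_1=1/5$. Hence
\begin{equation*}
r^*=\begin{cases}
0,&1<\kappa<9,\\
1,&9\le\kappa<49+20\sqrt6,\\
2,&\kappa\ge49+20\sqrt6.
\end{cases}
\end{equation*}

\section{Conclusion}

This paper has studied the least range of a contraction metric for the node-based PDGD with common step-sizes, over the class of smooth strongly convex local dual functions. On bounded-degree graphs with edge weights at least one, this range is bounded exactly for expanders. On distance-regular graphs with sufficiently large multiplier dimension, it is given by a polynomial approximation problem on the Laplacian spectrum. For $n\ge3l$, non-quadratic local terms do not shorten it. The lower bounds for state-dependent metrics use a dual function whose Hessian is discontinuous at the optimum, as can happen when a local constraint becomes active. Whether they persist for state-dependent metrics tailored to $C^2$ dual functions is not decided here. Agent-dependent primal step-sizes and the projected dynamics are also left open.

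\end{document}
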